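# Training a Linear Machine to Minimize Empirical Error: An Asymptotically Tight Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear machine assigns one of $M$ labels to a vector of $d$ features by taking the largest of $M$ affine scores. It has $W=(M-1)(d+1)-1$ essential parameters, and for fixed $M$ and $d$ its empirical error on $n$ samples can be minimized by examining $O(n^W)$ candidates. We show that this exponent is asymptotically optimal if the Strong Exponential Time Hypothesis (SETH) holds. For every $\epsilon>0$ there is a $W_0$ such that, for all fixed $M\ge2$ and $d\ge2$ with $W\ge W_0$, no algorithm runs in time $O(n^{(1-\epsilon)W})$. The bound holds for zero–one loss, and therefore also for sample–dependent costs. In particular the exponent is $(3-o(1))M$ with only two features, whereas with one feature the problem is solvable in nearly linear time. The proof constructs machines in which almost every parameter records an independent choice, and in which the position of one decision boundary evaluates a product of matrices built from these choices. Under the randomized form of SETH we obtain the same exponent for the time needed to learn a nearly optimal linear machine.

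## 1 Introduction

Cannon, Fugate, Hush and Scovel (2003) study the task of choosing, for each scanned document, the restoration technique that gives the fewest OCR errors. They train a linear machine by empirical error minimization, with a separate cost for each document and technique. Their algorithm, `GMR`, reaches an optimum asymptotically with probability 1. They motivate this weak guarantee by an NP–hardness result inherited from the two–class problem (Höffgen & Simon, 1992), in which the number of features is unbounded.

In such an application, however, the numbers of features and techniques are fixed while the corpus grows. The problem can then be solved in polynomial time by exhaustive search, and the question is how far the degree of the polynomial can be reduced. There are reasons to hope for a large reduction. Each comparison made by a linear machine involves only two of its weight vectors. With two features the decision regions even form a planar map, which suggests divide and conquer.

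We show that, assuming SETH, the degree can be reduced by only a vanishing fraction as the number of parameters grows. This holds whenever there are at least two features, whether the parameters come from many classes or from many features.

## 2 Formulation of the Optimization Problem

Write $[N]=\{1,\dots,N\}$ and $\xi=(1,x)$ for $x\in\Re^d$. We identify $w\in\Re^{d+1}$ with the affine function $x\mapsto w\cdot\xi$. A *machine* is a tuple $\omega=(w_1,\dots,w_M)$, and $f_\omega(\xi)$ is the largest index in $\arg\max_j w_j\cdot\xi$. Given samples $(\xi_i,y_i)$ with cost vectors $y_i\in[0,1]^M$, the MCGL$_{LM}$ problem of Cannon *et al.* (2003) is to minimize

$$e_n(f_\omega)=\frac1n\sum_{i=1}^n y_i^{f_\omega(\xi_i)}.$$

Our lower bound applies to the following special case.

**Definition 1 (ERRORS$(M,d)$).** Given $n$ points of $\mathbb Q^d$ with labels in $[M]$, and an integer $E$, is there a machine that misclassifies at most $E$ of the points?

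Adding a common vector to all $w_j$, or multiplying $\omega$ by a positive number, does not change $f_\omega$. This leaves

$$W=(M-1)(d+1)-1$$

parameters. For fixed $M$ and $d\ge2$ the hyperplanes $(w_j-w_{j'})\cdot\xi_i=0$ cut the parameter space into $O(n^W)$ cells, which can be listed with $O(n^W)$ arithmetic operations (Edelsbrunner, O'Rourke, & Seidel, 1986; Onn & Schulman, 2001). Machines with ties need not be considered (Lemma 5 in Cannon *et al.*, 2003). Thus $O(n^{W+1})$ operations solve MCGL$_{LM}$.

The case $d=1$ is much easier. The classes occupy disjoint intervals, in any order, so dynamic programming over the set of classes already used takes $O(n\log n+2^MM^2n)$ operations.

SETH (Impagliazzo & Paturi, 2001) asserts that for every $\epsilon>0$ there is a $k$ such that satisfiability of $k$–CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\epsilon)\nu})$. Our main result is the following.

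**Theorem 1.** *Assume SETH. For every $0<\epsilon<1$ there is a $W_0$ such that, for all fixed $M\ge2$ and $d\ge2$ with $W\ge W_0$, ERRORS$(M,d)$ cannot be solved in time $O(n^{(1-\epsilon)W})$. This holds even for coordinates of $O(\log n)$ bits, where the implied constant depends on $\epsilon$, $M$ and $d$.*

For every fixed $d\ge2$ the best possible exponent is therefore $(d+1-o(1))M$ as $M\to\infty$. For every fixed $M$ it is $(M-1-o(1))d$ as $d\to\infty$. The threshold $W_0$ is not explicit, so we make no claim about any particular small pair $(M,d)$.

The closest earlier lower bounds concern two classes. Giannopoulos, Knauer and Rote (2009) exclude time $n^{o(d)}$ under the Exponential Time Hypothesis. Munteanu, Omlor and Phillips (2026) obtain an exponent of about $d/2$ from the $k$–SUM conjecture. They also obtain the exponent $d$, either from a conjecture about affine degeneracy testing or for algorithms restricted to sidedness queries. We know of no earlier bound whose exponent grows with $M$ for fixed $d$, and of no asymptotically tight bound from SETH even for $M=2$.

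In Section 3 we show how a training set can ask whether a fixed rational function takes a given value on a grid. In Section 4, which contains the main construction, we make this function a product of matrices with $(1-o(1))W$ arguments. Section 5 reduces satisfiability to the resulting grid problem, and Section 6 treats learning.

## 3 From Equations to Training Sets

**Definition 2.** Let $\omega^0$ be a machine with rational weights. A *probe* consists of two classes $j,j'$, a point $\xi\in1\times\mathbb Q^d$ and a direction $\zeta\in0\times\mathbb Q^d$ such that

$$\arg\max_a w^0_a\cdot\xi=\{j,j'\},\qquad (w^0_j-w^0_{j'})\cdot\zeta>0.$$

A machine $\omega$ *reads* $t$ on this probe if $(w_j-w_{j'})\cdot(\xi+t\zeta)=0$.

A reading is the position at which a decision boundary crosses a given line.

**Definition 3.** A *frame* is a rational machine $\omega^0$ with finitely many probes, divided into *pins*, $p$ *inputs* and one *output*, such that the following hold.

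3.1. Every machine that reads 0 on all pins and inputs is a scalar multiple of $\omega^0$, up to adding a common vector to its weights.

3.2. There is a rational map $t\mapsto\omega(t)$ on $\Re^p$, defined over $\mathbb Q$ and regular at 0, such that $\omega(0)=\omega^0$ and $\omega(t)$ reads 0 on every pin and $t_i$ on input $i$.

The *response* $F(t)$ is the reading of $\omega(t)$ on the output.

The response is a rational function that is regular at 0, and $F(0)=0$. The direction of a pin plays no role in the definition, so we will specify only its point.

The next lemma uses the standard device of trapping a boundary between two nearby points with different labels (e.g. see Munteanu *et al.*, 2026).

**Lemma 1.** *For every frame with at most $M$ classes there are constants $\rho,C_0>0$ with the following property. Let $0<\delta\le\rho$ and $h\in[-\rho,\rho]$ be rational. Let $S_1,\dots,S_p\subset[-\rho,\rho]$ be finite nonempty sets of rationals, each with gaps larger than $2\delta$. Then there is an explicit instance of ERRORS$(M,d)$ with $2\sum_i|S_i|+O(1)$ points such that*

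1.1. *if $|F(t)-h|<\delta$ for some $t\in\prod_iS_i$, the answer is yes;*

1.2. *if the answer is yes, then $|F(t)-h|\le C_0\delta$ for some $t\in\prod_iS_i$.*

*Proof.* Associate the set $S_i$ with input $i$, the set $\{0\}$ with each pin, and the set $\{h\}$ with the output. For each probe $(j,j',\xi,\zeta)$ and each $\theta$ in its set, include the point $\xi+(\theta-\delta)\zeta$ with label $j'$ and the point $\xi+(\theta+\delta)\zeta$ with label $j$. Let $E=\sum_i(|S_i|-1)$.

Consider a probe whose set has $N$ elements. Its labels alternate $j',j,\dots,j',j$ along a line. The decision regions of any machine are convex, so those of $j$ and $j'$ meet this line in disjoint intervals. Suppose that the interval of $j'$ comes first, that the last correct $j'$ is in pair $a$, and that the first correct $j$ is in pair $b$. Then $b\ge a$, and at most $a+(N-b+1)$ points are correct. If the interval of $j$ comes first, or if one label has no correct point, at most $N$ points are correct. Hence every machine makes at least $N-1$ errors on the probe, and equality requires both points of some pair to be correct.

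For 1.1 use $\omega(t)$, giving very negative scores to any classes outside the frame. If $\rho$ is small, only $j$ and $j'$ compete at the points of a probe, and $j$ wins beyond the reading. The reading lies strictly inside a pair, so there are exactly $N-1$ errors on each probe.

For 1.2 let $\omega$ make at most $E$ errors. On every probe both points of some pair are correct. Thus $w_j\ne w_{j'}$, and $\omega$ reads a value within $\delta$ of an element of the associated set. Let $t$ be the vector of these elements for the inputs.

Discard the classes outside the frame, work modulo common translations, and scale so that $|\omega|=1$. Let $A(t)$ be the matrix of the linear equations which say that a machine reads 0 on the pins and $t$ on the inputs. Then $|A(t)\omega|=O(\delta)$ and $A(t)\omega(t)=0$. By condition 3.1 and continuity, for small $\rho$ there is a $c>0$ with $|A(t)v|\ge c|v|$ whenever $v\perp\omega(t)$. It follows that $\omega=\lambda\omega(t)+O(\delta)$ with $|\lambda|$ bounded away from zero. On the output probe we obtain

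$$O(\delta)=\lambda\,(w_j(t)-w_{j'}(t))\cdot(\xi+h\zeta)=\lambda\,(h-F(t))\,(w_j(t)-w_{j'}(t))\cdot\zeta .$$

The last inner product is bounded away from zero, which proves 1.2. ♦

## 4 Frames that Multiply Matrices

Fix integers $L,G\ge2$. A *link* is a triple $\tau=(l,g,g')\in[L]\times[G]^2$, and $l$ is its *layer*.

**Definition 4.** An *$(L,G,q)$–frame* is a frame with $q$ inputs for each link, so that $p=LG^2q$, whose response has the form

$$F(t)=\text{const}+\sum_{g_0,\dots,g_L\in[G]}\ \prod_{l=1}^L\mu_{(l,g_{l-1},g_l)}(t). \tag{1}$$

Here $\mu_\tau$ is a rational function over $\mathbb Q$ of the $q$ inputs of $\tau$ alone. It is regular at 0, and all $q$ of its first partial derivatives at 0 are nonzero.

We need frames in which $p$ is nearly $W$. We give one construction for large $d$ and another for large $M$.

### 4.1 Many Features

**Lemma 2.** *There is a $K=K(L,G)$ such that for all $M\ge2$ and $d>K$ there is an $(L,G,q)$–frame with $M$ classes and at least $(M-1)(d-K)$ inputs.*

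*Proof.* Number the classes $0,\dots,M-1$ and normalize all machines so that $w_0=0$. Let $x^1,x^2$ denote the first two features, and set

$$w^0_j\cdot\xi=x^2+2jx^1-j^2,\qquad 1\le j\le M-1 .$$

Exactly $j$ and 0 win at the points where $w_j^0\cdot\xi=0$ and $|x^1-j|<1/2$. Place two pins there. For $j\ge2$, exactly $j$ and $j-1$ win at $(x^1,x^2)=(j-1/2,1)$, with a positive score. Place one pin there. The remaining features of these pins are zero.

The pins of the first kind force the first three components of $w_j$ to be $\lambda_j$ times those of $w^0_j$. The pins of the second kind force all $\lambda_j$ to have a common value $\lambda$. Let $v_j\in\Re^{d-2}$ denote the remaining components of $w_j$.

Let $(j,j')$ be one of the pairs $(j,0)$ or $(j,j-1)$. Let $\bar\xi$ consist of the first three components of one of its pins, and let $\bar\zeta$ be a rational planar direction along which $w^0_j-w^0_{j'}$ has slope 1. For any $a,b\in\mathbb Q^{d-2}$, the point $(\bar\xi,-a)$ and the direction $(\bar\zeta,b)$ form a probe. Reading $t$ on it means

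$$a\cdot(v_j-v_{j'})=t\,\big(\lambda+b\cdot(v_j-v_{j'})\big). \tag{2}$$

In particular a pin can impose any rational homogeneous linear equation on $v_j-v_{j'}$.

Reserve two coordinates $c_{lg},c'_{lg}$ for each $0\le l\le L$ and $g\in[G]$. For each link $\tau$ reserve coordinates $(\tau,1),\dots,(\tau,r)$, where

$$r=\left\lfloor\frac{d-2-2(L+1)G}{LG^2}\right\rfloor .$$

For $\tau=(l,g,g')$, $i\in[r]$ and $j\in[M-1]$, use (2) to create an input with equation

$$(v_j-v_{j-1})[\tau,i]=t_{\tau ij}\big(\lambda+(v_j-v_{j-1})[c'_{l-1,g}]\big).$$

Use pins to set the unreserved coordinates to zero and to impose

$$v_j[c_{lg}]=v_{j-1}[c_{lg}]\quad(j\ge2),\qquad v_j[c'_{lg}]=j\,v_j[c_{lg}]\quad(j\ge1).$$

For $v=v_{M-1}$ also impose

$$v[c_{0g}]=0,\qquad v[c_{lg'}]=\frac1G\sum_g\Big(v[c_{l-1,g}]+\sum_iv[(l,g,g'),i]\Big)\quad(l\ge1).$$

Given $\lambda$ and $t$, these equations have a unique solution, which is found layer by layer. At $t=0$ all $v_j$ vanish, and this is condition 3.1. For $\lambda=1$ the solution is polynomial in $t$, which gives condition 3.2. Moreover the numbers $u_{lg}=1+v[c_{lg}]$ satisfy

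$$u_{0g}=1,\qquad u_{lg'}=\sum_g\mu_{(l,g,g')}u_{l-1,g},\qquad \mu_\tau=\frac1G\Big(1+\sum_{i,j}t_{\tau ij}\Big).$$

Use (2) with $b=0$ to create an output that reads $\sum_gv[c_{Lg}]$. The response then has the form (1) with $q=(M-1)r$, and $K=2+2(L+1)G+LG^2$ suffices. ♦

### 4.2 Many Classes

When $d=2$ there are no spare coordinates in which to store intermediate values. We store them instead in the sizes of the differences $w_j-w_{j'}$, which are not determined by the positions of the corresponding boundaries. We use the classical correspondence between convex piecewise affine functions and planar networks of cables under tension (Maxwell, 1864; Aurenhammer, 1987).

**Lemma 3.** *There is a $K=K(L,G)$ such that for all $M>K$ and $d\ge2$ there is an $(L,G,q)$–frame with at most $M$ classes and at least $(M-K)(d+1)$ inputs.*

The proof occupies the next three subsections. The machine $\omega^0$ will depend only on $x^1$ and $x^2$, which we call horizontal and vertical.

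#### 4.2.1 A Network of Cables

Consider the following directed network, in which all splitting is done by repeated binary forks.

1. A horizontal source ray arrives from the left. It splits into a *reference* arc and $G$ arcs named $(0,g)$.
2. For $l\in[L]$, arc $(l-1,g)$ splits into $G$ arcs. The $g'$–th of these passes through a node called the *apex* of the link $(l,g,g')$.
3. The arcs that leave the apexes $(l,1,g'),\dots,(l,G,g')$ merge into arc $(l,g')$.
4. The arcs $(L,g)$ merge into a *final* arc, which meets the reference arc at a *terminal* node.

Draw the arcs as polygonal paths running strictly from left to right, allowing crossings. Call the merge nodes, and the bends other than apexes, *joints*. We require the following of the drawing.

- At a fork the incoming slope is strictly between the two outgoing slopes.
- At a joint the outgoing slope is smaller than all incoming slopes or larger than all of them.
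- The apexes lie on the line $x^2=1$, the rest of the drawing lies strictly below it, and the terminal is the rightmost node.

To obtain such a drawing, place the nodes in topological order, draw short stubs with suitable slopes, and connect the stubs using further bends.

At each joint and apex attach a vertical ray. It points up if the slope decreases there, as it does at an apex, and down otherwise. Call all straight segments and rays *cables*. Perturb the nodes, keeping the apexes on their line, so that they are rational and have distinct abscissas, and so that cables meet only at common endpoints or in transversal crossings of exactly two.

For a cable $c$ of slope $\sigma_c$ let $\ell_c=x^2-\sigma_cx^1-b_c$ be the affine function that vanishes on it. For a vertical cable let $\ell_c=x^1-b_c$. Real *loads* $u_c$ are *balanced* at a node if

$$\sum_{\rm in}u_c=\sum_{\rm out}u_c,\qquad \sum_{\rm in}u_c\sigma_c-\sum_{\rm out}u_c\sigma_c=\pm u_{\rm ray}. \tag{3}$$

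The sums run over nonvertical cables. The sign is $+$ for an upward ray and $-$ for a downward ray, and the last term is 0 if there is no vertical ray. Suppose that crossing a cable toward the side $\ell_c>0$ adds the *jump* $u_c\ell_c$ to an affine function. Then (3) says exactly that the jumps around the node cancel.

By (3), a fork divides its load in fixed positive proportions. A joint adds its incoming loads and determines the load on its ray. Giving the source the load 1 therefore determines positive rational balanced loads everywhere, which we call the *base* loads. At the terminal, attach the ray to the right whose slope and load satisfy (3).

Call the terminal ray and the apex rays *free*. By construction a free ray meets no other cable except at its endpoint.

The base jumps cancel around every node and every crossing. Since the plane is simply connected, we can assign to each region of the drawing a rational affine function $w^0_j$ so that neighboring functions differ by these jumps. Together they form a continuous function $\varphi$. Because the loads are positive, the slope of $\varphi$ along a generic line increases at each cable. Hence $\varphi$ is convex and equals $\max_jw_j^0$.

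The set where $w^0_j=\varphi$ is convex and its interior meets no cable, so it is the closure of region $j$. We have thus obtained a machine whose winners at any point are exactly the regions touching that point. Its number of classes, $M_1$, depends only on $L$ and $G$.

The crossings divide the cables into open pieces, which we call *walls*. On each wall other than a free ray, extended by the factor $\Re^{d-2}$, place $d$ affinely independent pins. A machine reads 0 on them exactly when its jump across the wall is a multiple of $\ell_c$.

#### 4.2.2 A Multiplier at Each Apex

Let $r=\lfloor(M-M_1)/(LG^2)\rfloor$. We insert $r$ new classes at each apex.

Take the apex as the origin. Denote the class below it by $*$, and the classes to the left and right of its ray by $0$ and $r+1$. Write $v_j=w^0_j-w^0_*$. If $u$ is the base load through the apex, then

$$v_0=u\ell_{\rm in},\qquad v_{r+1}=u\ell_{\rm out},\qquad v_{r+1}-v_0=cx^1\ \text{ with }c>0.$$

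For a small rational $\eta>0$ define the new classes by

$$v_j=(1-\theta_j)v_0+\theta_jv_{r+1}+\eta\,\theta_j(1-\theta_j),\qquad\theta_j=\frac j{r+1}.$$

Then $v_j-v_{j-1}$ is a positive multiple of $x^1-b_j$, where $b_j=\eta(\theta_j+\theta_{j-1}-1)/c$ increases with $j$.

For small $\eta$ the following statements hold at all apexes simultaneously.

- The pins already placed remain probes, as does any point fixed in advance on the open terminal ray.
- For $1\le j\le r+1$, exactly $j-1$ and $j$ win at $\xi_j=(1,b_j,1,0,\dots,0)$, and $h_j:=v_j\cdot\xi_j>0$.
- For $1\le j\le r$, exactly $j$ and $*$ win on the set $\Gamma_j=\{v_j=0,\ b_j<x^1<b_{j+1}\}$.

Indeed, at $\eta=0$ a new class is strictly below $\varphi$ off its own closed ray. The points $\xi_j$ tend to an interior point of that ray, and the planar projections of the $\Gamma_j$ tend to the apex. The statements therefore follow by continuity and the ordering of the $b_j$.

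Let $\zeta^1$ and $\zeta^2$ be the horizontal and vertical unit directions. Place an input at each $\xi_j$ with direction $\zeta^1$, and call its reading $t_j$.

For $1\le j\le r$ the vector

$$\chi_j=\xi_{j+1}/h_{j+1}-\xi_j/h_j$$

is nonzero and orthogonal to $v_j$. The cone over $\Gamma_j$ is open in the $d$–dimensional space $v_j^\perp$. We may therefore choose rational points $\xi_{j1},\dots,\xi_{jd}\in\Gamma_j$ that form a basis of this space and satisfy

$$\chi_j=\sum_a\chi_{ja}\xi_{ja}\quad\text{with every }\chi_{ja}\ne0 .$$

Place an input at each $\xi_{ja}$ with direction $\zeta^2$, and call its reading $t_{ja}$. The apex now has $q=r(d+1)+1$ inputs.

We solve the input equations. For $1\le j\le r$ let $\hat v_j(t)$ be the unique vector with

$$\hat v_j\cdot\zeta^2=u,\qquad \hat v_j\cdot\xi_{ja}=-u\,t_{ja}\quad(a\in[d]),$$

and put $\hat v_0=v_0$ and $\hat v_{r+1}=v_{r+1}$. Note that $\hat v_j(0)=v_j$. The inputs on the $\Gamma_j$, together with the pins on the two walls beside the apex, say exactly that $w_j-w_*=\lambda_j\hat v_j(t)$ for some scalars $\lambda_0,\dots,\lambda_{r+1}$. The input at $\xi_j$ then determines $\lambda_j$ from $\lambda_{j-1}$. Consequently

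$$\lambda_{r+1}=\psi(t)\lambda_0,\qquad\psi(t)=\prod_{j=1}^{r+1}\frac{\hat v_{j-1}(t)\cdot(\xi_j+t_j\zeta^1)}{\hat v_j(t)\cdot(\xi_j+t_j\zeta^1)}. \tag{4}$$

Thus, for small $t$, the inputs can be satisfied if and only if the outgoing load is $\psi(t)$ times the incoming load, and they then determine the new classes. We have $\psi(0)=1$ and

$$\frac{\partial\psi}{\partial t_j}(0)=-\frac{(v_j-v_{j-1})\cdot\zeta^1}{h_j}\ne0,\qquad\frac{\partial\psi}{\partial t_{ja}}(0)=-u\chi_{ja}\ne0. \tag{5}$$

We write $\psi_\tau$ for this function at the apex of link $\tau$.

#### 4.2.3 Verification of the Frame

*Proof of Lemma 3.* Suppose that a machine reads 0 on all pins and inputs. Its jumps define a real load on each pinned wall. The differences of its weight vectors cancel around any point. Hence the loads are unchanged at crossings and satisfy (3) at forks and joints. By (4) they are also unchanged at apexes. They are therefore a common multiple of the base loads.

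Any two regions are connected through pinned walls, because a free ray can be bypassed around its endpoint. So the loads determine the original classes up to a common translation, and these determine the new classes. This proves condition 3.1.

For condition 3.2, give the source the load 1 and propagate it, using (3) at forks and joints and multiplying by $\psi_\tau(t)$ at apex $\tau$. Define the jump across each free ray to be the affine function that makes the jumps cancel at its endpoint. A free ray meets nothing else, so the jumps cancel everywhere and define weights for the original classes. Section 4.2.2 supplies the new classes. The resulting $\omega(t)$ is rational in $t$, equals $\omega^0$ at 0, and has the required readings.

Let $U(t)$ and $R$ be the loads on the final and reference cables at the terminal, and let $\ell_1$ and $\ell_2$ be their affine functions. The load $R$ is a positive constant. The load $U(t)$ is a sum over paths as in (1), where $\mu_\tau$ is $\psi_\tau$ times a positive constant coming from the forks.

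The jump across the terminal ray is $U\ell_1+R\ell_2$. Place the output at a point $\xi$ of this ray, with a suitably oriented direction $\zeta$ parallel to the final cable. The three cables at the terminal have distinct slopes, so $\ell_1\cdot\zeta=0$, $\ell_2\cdot\zeta\ne0$ and $\ell_1\cdot\xi\ne0$. Hence

$$F(t)=-\frac{U(t)\,\ell_1\cdot\xi+R\,\ell_2\cdot\xi}{R\,\ell_2\cdot\zeta}$$

is an affine function of $U(t)$ with nonzero slope. Absorbing this slope into the first layer gives (1), and (5) gives the condition on the derivatives. The count of inputs follows with $K=M_1+LG^2$. ♦

If $W$ is large then at least one of $M$ and $d$ is large. Lemmas 2 and 3 therefore give the following.

**Theorem 2.** *For all $L,G\ge2$ and $\epsilon_1>0$ there is a $W_0$ such that, whenever $M\ge2$, $d\ge2$ and $W\ge W_0$, there is for some $q$ an $(L,G,q)$–frame with at most $M$ classes and at least $(1-\epsilon_1)W$ inputs.*

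## 5 A Reduction from Satisfiability

For an integer vector $m$ indexed by the $p=LG^2q$ inputs, define

$$\Phi(m)=\sum_{g_0,\dots,g_L\in[G]}\ \prod_{l=1}^L\ \sum_{i\text{ an input of }(l,g_{l-1},g_l)}m_i .$$

We will distribute the variables of a formula among the inputs so that the integer $\Phi(m)$ reveals whether the formula is satisfied. This integer will be short enough that we can try all of its possible values.

### 5.1 Packing Bits into Integers

An *array* is a family of vectors $a_{gl}\in\{0,1\}^s$ with $g\in[G']$ and $l\in[L]$, where $0\le G'\le G$. It is *null* if for every $g$ the coordinatewise product of $a_{g1},\dots,a_{gL}$ is zero. Given a map $\operatorname{enc}:\{0,1\}^s\to\mathbb Z$, the *value* of an array is

$$\sum_g\prod_l\operatorname{enc}(a_{gl}).$$

**Lemma 4.** *For every $L$ there is a $C$ such that, for all $G\ge2$ and every power of two $s\ge2$, there is a map $\operatorname{enc}$ under which no null array has the same value as a non–null array. All encodings and all values have absolute value at most $G^{Cs}$.*

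*Proof.* See Appendix A. ♦

Encodings of this kind, combined with Chinese remaindering and enumeration of the resulting value, were developed for integer inner product problems by Williams (2018) and Chen (2020). Saha, Xu and Ye (2026) used number fields to reach arbitrarily slowly growing dimension in those problems, and related fields appear in the codes of Guruswami (2003). Lemma 4 is an $L$–fold version of this idea.

### 5.2 Routing the Clauses

**Lemma 5.** *Fix $k$, $D$, $0<\epsilon_1\le1/5$ and $L\ge3kD/\epsilon_1$. There is a $C_1=C_1(k,D,L)$ such that the following holds for all fixed integers $G\ge2$ and $q,\kappa\ge1$, and all large $\nu$. Given a $k$–CNF formula in $\nu$ variables, each occurring in at most $D$ clauses, preprocessing in time $2^{o(\nu)}$ yields*

5.1. *an integer $Q$ coprime to $\kappa$, with $\nu\le Q\le2^{C_1\nu(\log_2G)/G}$;*

5.2. *nonempty sets $T_1,\dots,T_p\subseteq\{0,\dots,Q-1\}$, each of size at most $N=2^{\lceil\nu/((1-\epsilon_1)p)\rceil}$ and listable in time $N\nu^{O(1)}$;*

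5.3. *a set $\mathcal A$ of residues modulo $Q$ with a polynomial time membership test;*

*such that the formula is satisfiable if and only if $\Phi(m)\bmod Q\in\mathcal A$ for some $m\in\prod_iT_i$.*

*Proof.* We may assume that no clause is empty. Assign the variables to inputs one at a time, at most $\log_2N$ to each input, so that variables sharing a clause lie in layers that differ by at least 2. At each step at most $3kD\le\epsilon_1L$ layers are forbidden. The other layers have total capacity at least $\nu$, so the assignment succeeds. For large $\nu$ each input holds at most $2\nu/p$ variables.

Let $s$ be the largest power of two not exceeding $\frac12\log_2\nu$. Find a map as in Lemma 4, and the set $Z$ of values of null arrays, by exhaustive search. There are $2^{O(s2^s)}$ candidate maps and $\nu^{O(1)}$ arrays, so this takes time $2^{o(\nu)}$.

The *type* of a clause is the set of inputs that hold its variables. There are $O(1)$ types. Divide the clauses of each type into *bundles* of $s$ clauses, with at most one smaller bundle per type.

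For each bundle choose a path $(g_0,\dots,g_L)$ that uses the links of all inputs in its type. This is possible because their layers differ by at least 2. Set each unconstrained $g_l$ equal to one of the constrained indices, so that the path uses at most $2k$ elements of $[G]$. In each layer designate one input on the link of the path, choosing the input from the type if there is one.

An index $g\in[G]$ occurs in the links of at most $2p/G$ inputs. These hold at most $4\nu/G$ variables, which occur in at most $4D\nu/G$ clauses. Thus at most $4D\nu/(Gs)+O(1)$ paths use $g$. We can therefore color the bundles greedily with

$$J=\lceil9kD\nu/(Gs)\rceil$$

colors so that paths of the same color use disjoint sets of indices. In particular each color has at most $G$ bundles.

Choose distinct primes $\pi_1,\dots,\pi_J$ with $2G^{Cs}<\pi_b\le G^{(C+5)s}$. For large $\nu$ they exist by Chebyshev's estimate, since $J\le\nu<2^{4s}$, and they all exceed $\kappa$. They can be found in polynomial time, and their product $Q$ satisfies 5.1.

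Given truth values for the variables held by input $i$, define $m_i\in\{0,\dots,Q-1\}$ by its residues. If $i$ is not designated by a bundle of color $b$, put $m_i\equiv0\pmod{\pi_b}$. Otherwise it is designated by exactly one such bundle, and we put $m_i\equiv\operatorname{enc}(a)\pmod{\pi_b}$. Here the $c$–th bit of $a$ is 1 exactly when the bundle has a $c$–th clause and no variable held by $i$ satisfies it. Let $T_i$ be the set of integers obtained in this way. Then 5.2 holds, and $\prod_iT_i$ is exactly the set of vectors $m$ that arise from truth assignments.

Modulo $\pi_b$ only the links on paths of color $b$ contribute to $\Phi$. These paths share no index, so they are the only complete paths along such links. Hence $\Phi(m)$ is congruent modulo $\pi_b$ to the value of an array with one row for each bundle of color $b$. This array is null exactly when all clauses in those bundles are satisfied. Since $\pi_b>2G^{Cs}$, its value is determined by its residue.

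It remains to let $\mathcal A$ consist of the residues that are congruent, modulo each $\pi_b$, to some element of $Z$. ♦

### 5.3 Proof of the Main Theorem

*Proof of Theorem 1.* We first choose the constants. Put $\epsilon_1=\epsilon/5$, and use SETH to choose $k$ such that $k$–SAT cannot be solved in time $O(2^{(1-\epsilon_1)\nu})$.

The sparsification lemma (Impagliazzo, Paturi, & Zane, 2001; Impagliazzo & Paturi, 2001) provides a $D$ with the following property. Every $k$–CNF formula can be written, in time $2^{\epsilon_1\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\epsilon_1\nu}$ $k$–CNF formulas in the same variables, in each of which every variable occurs in at most $D$ clauses.

Set

$$L=\lceil3kD/\epsilon_1\rceil,\qquad\beta_l=2^L+2^{l-1},\qquad\beta=\sum_{l=1}^L\beta_l=(L+1)2^L-1 .$$

Choose $G$ so large that

$$(L+3)\,\beta\,C_1\,(\log_2G)/G\le\epsilon_1/2. \tag{6}$$

Take $W_0\ge1/(1-\epsilon)$ as in Theorem 2. All these constants depend only on $\epsilon$.

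Now fix $M$ and $d$ with $W\ge W_0$, and fix a frame from Theorem 2. Suppose that ERRORS$(M,d)$ can be solved in time $O(n^{(1-\epsilon)W})$. Implied constants below may depend on the frame, and $\nu$ is taken to be large.

We next extract $\Phi$ from the response. For an input $i$ of link $\tau$, let $\gamma_i=\partial\mu_\tau/\partial t_i(0)\ne0$. By (1), the terms in the Taylor series of $m\mapsto F((m_i/\gamma_i)_i)$ that have degree exactly one in each layer sum to $\Phi(m)$. Let $\kappa$ be a common denominator for the coefficients of degree at most $L$ in this series.

Apply Lemma 5 to one of the sparse formulas. Put $B=Q^{L+3}$, and for $m\in\prod_iT_i$ define

$$t_i(m)=\frac{m_i}{\gamma_iB^{\beta_l}}\qquad\text{for }i\text{ in layer }l. \tag{7}$$

Under this substitution a monomial of degree $n_l$ in layer $l$ acquires the factor $B^{-\sum_ln_l\beta_l}$. Call $\sum_ln_l\beta_l$ its *weight*.

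A monomial of weight at most $\beta$ has total degree at most $L$. If its weight equals $\beta$, then $\sum_ln_l2^{l-1}\equiv-1\pmod{2^L}$, so this sum has at least $L$ ones in binary. A sum of at most $L$ powers of two has this property only if it consists of $L$ distinct powers. Thus the weight equals $\beta$ exactly when every $n_l=1$.

Let $H(m)$ be $\kappa B^\beta$ times the sum of the terms of weight at most $\beta$. It is an integer, and since $Q$ divides $B$,

$$H(m)\equiv\kappa\,\Phi(m)\pmod Q. \tag{8}$$

The other terms of degree at most $L$, and the Taylor remainder $O(|t|^{L+1})$, are $O(Q^{L+1}B^{-\beta-1})$. Therefore

$$\kappa B^\beta F(t(m))=H(m)+O(Q^{-2}). \tag{9}$$

The algorithm for satisfiability runs through all integers $H$ with $|H|\le\rho\kappa B^\beta$ and $\kappa^{-1}H\bmod Q\in\mathcal A$. For each of them it solves the instance of Lemma 1 with

$$h=\frac H{\kappa B^\beta},\qquad\delta=\frac1{\kappa QB^\beta},$$

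where $S_i$ is the image of $T_i$ under (7). The hypotheses of Lemma 1 hold for large $\nu$.

If the formula is satisfiable, take $m$ with $\Phi(m)\bmod Q\in\mathcal A$. By (8), (9) and $F(0)=0$, the integer $H(m)$ is among those tried. By (9) and property 1.1 its instance has answer yes.

Conversely, suppose the instance for $H$ has answer yes. Property 1.2 and (9) give an $m\in\prod_iT_i$ with

$$|H-H(m)|\le C_0/Q+O(Q^{-2})<1 .$$

Then $H=H(m)$, so $\Phi(m)\bmod Q\in\mathcal A$ by (8), and the formula is satisfiable.

Finally we bound the running time. Each instance has $O(N)$ points. Repeating the points of a pin does not change the answer, so we may assume $n=\Theta(N)$. The coordinates then have $O(\nu)=O(\log n)$ bits. Since $p\ge(1-\epsilon_1)W$ and

$$\frac{1-5\epsilon_1}{(1-\epsilon_1)^2}\le1-3\epsilon_1,$$

an instance is constructed and solved in time $2^{(1-3\epsilon_1)\nu+o(\nu)}$. By (6) there are $O(2^{\epsilon_1\nu/2})$ integers $H$ to consider for each of the at most $2^{\epsilon_1\nu}$ sparse formulas. The total time is $2^{(1-3\epsilon_1/2)\nu+o(\nu)}$, which contradicts the choice of $k$. ♦

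## 6 Consequences for the Learning Problem

The purpose of empirical error minimization is to produce a machine whose expected cost $e(f)=E[y^{f(\xi)}]$ is close to the best value $e^*$ over linear machines. The lower bound extends to every procedure that outputs such a machine, whether or not it minimizes empirical error.

**Corollary 1.** *Assume that SETH holds for bounded–error randomized algorithms. For every $0<\epsilon<1$ there is a $W_0$ such that the following holds for all fixed $M\ge2$ and $d\ge2$ with $W\ge W_0$. No procedure, given $\alpha>0$ and i.i.d. samples from an arbitrary distribution, returns with probability at least $2/3$ a linear machine with $e(f)\le e^*+\alpha$ in time $\alpha^{-(1-\epsilon)W}$ times a polynomial in the bit length of a sample.*

*Proof.* Run such a procedure on the uniform distribution over an instance from Section 5.3, with zero–one loss and $\alpha=1/(2n)$. With probability at least $2/3$ it returns an exact minimizer. Counting the errors of the returned machine multiplies the time by at most $n^{1+o(1)}$. For $W>4/\epsilon$ this decides the instance with one–sided error in time $O(n^{(1-\epsilon/2)W})$.

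The reduction accepts when any one instance is accepted, so it also has one–sided error. The proof of Theorem 1, with $\epsilon/2$ in place of $\epsilon$, now gives a contradiction. ♦

This exponent is also asymptotically tight, by a standard covering argument. With high probability a sample of size $O(\alpha^{-1}\log\alpha^{-1})$ is an $\alpha/2$–net for the sets on which two machines disagree (Haussler & Welzl, 1987). A list containing one machine for each labeling of this sample therefore includes one with cost at most $e^*+\alpha/2$. A fresh sample of size $O(\alpha^{-2}\log\alpha^{-1})$ suffices to select from the list. This takes $\alpha^{-W-2}$ arithmetic operations up to logarithmic factors.

The corollary does not restrict procedures, such as nearest neighbor methods, whose output is not a linear machine.

## Appendix A: Proofs

We use two published results. The first is the theorem of Golod and Shafarevich (1964) in its form with split primes (e.g. see Tsfasman & Vlăduţ, 2002), specialized to real quadratic fields.

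**Theorem 3 (Golod and Shafarevich).** *Let $\mathbb F$ be a real quadratic field and $S$ a finite set of its prime ideals. Consider the maximal totally real unramified pro–2 extension of $\mathbb F$ in which all members of $S$ split completely. If its Galois group needs at least $2+2\sqrt{|S|+3}$ generators, then the extension is infinite.*

**Theorem 4 (Banaszczyk, 1993).** *For a full rank lattice in $\Re^s$, the product of its covering radius and the length of a shortest nonzero vector of its dual is at most $s/2$.*

*Proof of Lemma 4.* Take distinct primes $q_1,\dots,q_{12}\equiv1\pmod8$, and let $\Delta=\sqrt{q_1\cdots q_{12}}$ and $\mathbb F=\mathbb Q(\Delta)$. The field $\mathbb Q(\sqrt{q_1},\dots,\sqrt{q_{12}})$ is totally real, and 2 splits completely in it. It is unramified over $\mathbb F$ with group $(\mathbb Z/2)^{11}$. Hence Theorem 3 applies with $S$ the two primes above 2.

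An infinite pro–2 group has open subgroups of every index $2^i$. So for each power of two $s\ge2$ there is a totally real field of degree $s$ and discriminant $\Delta^s$ in which 2 splits completely. Let $\mathcal O$ be its ring of integers, viewed as a lattice in $\Re^s$ through the embeddings $\sigma_1,\dots,\sigma_s$.

The dual lattice is the inverse different. Its nonzero elements have norm at least $\Delta^{-s}$ in absolute value, and therefore length at least $\sqrt s/\Delta$. By Theorem 4 the covering radius of $\mathcal O$ is at most $\Delta\sqrt s/2$.

Let $R$ be the power of two with $G<R\le2G$. Since 2 splits completely, $\mathcal O/R\mathcal O\cong(\mathbb Z/R)^s$ as rings. Each $a\in\{0,1\}^s$ thus has a representative $\tilde a\in\mathcal O$ of length at most $G\Delta\sqrt s$, so that

$$\sum_i|\sigma_i(\tilde a)|\le G\Delta s. \tag{10}$$

To an array associate $\Theta=\sum_g\prod_l\tilde a_{gl}$. Its residue modulo $R$ is the sum of the coordinatewise products, whose entries lie in $\{0,\dots,G\}$. So the array is null exactly when $\Theta\in R\mathcal O$.

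Let $\Theta$ and $\Theta'$ come from a null and a non–null array. Their difference is a nonzero algebraic integer, so

$$\prod_i|\sigma_i(\Theta-\Theta')|\ge1 .$$

Let $X_i$ be 1 plus the sum of $|\sigma_i(\tilde a)|$ over the at most $2GL$ entries of the two arrays. Then $|\sigma_i(\Theta-\Theta')|\le X_i^L$. By (10) the mean of the $X_i$ is at most $X=1+2G^2L\Delta$, so $\prod_iX_i\le X^s$. It follows that

$$|\sigma_1(\Theta)-\sigma_1(\Theta')|\ge X^{-Ls}. \tag{11}$$

Put $\Lambda=X^{2Ls}$ and let $\operatorname{enc}(a)$ be an integer nearest to $\Lambda\sigma_1(\tilde a)$. Both $\sigma_1(\tilde a)$ and $\operatorname{enc}(a)/\Lambda$ have absolute value at most $G\Delta s+1\le X^s$. Hence the value of an array, divided by $\Lambda^L$, differs from $\sigma_1(\Theta)$ by at most

$$GLX^{(L-1)s}/\Lambda<X^{-Ls}/2 .$$

By (11), null and non–null arrays have different values.

Finally, all encodings and values are at most $G(\Lambda X^s)^L$ in absolute value. This is at most $G^{Cs}$ for a constant $C$ that depends only on $L$. ♦
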